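# On the Sample Complexity of Graphical Model Selection When the Decorrelating Transform Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize how accurately the conditional independence graph of a non-stationary Gaussian process can be learned when a transform that decorrelates its samples exists but is unknown. The data are an arbitrary invertible mixture of $N$ independent vectors in $\mathbb R^p$ whose covariance matrix is constant over blocks. For graphs of bounded degree and minimum connection strength $\rho^2$, the conditions known to suffice for a given transform still suffice, up to constants, to recover all but $O(N/\rho^2)$ edges. A matching lower bound holds unless the blocks are very long. For a fixed block length, the minimax number of wrong edges is of order $\min\{N,p\}$ once $N\gtrsim\log p$. It therefore grows with the sample size, and almost exact recovery is possible precisely in the window $\log p\lesssim N\ll p$. The same bounds hold for methods that see only the pooled sample covariance matrix, although its expectation does not determine the graph.

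## I. Introduction

Graphical model selection (GMS) is the task of estimating which components of a system are conditionally dependent. For i.i.d. Gaussian samples, a sample size logarithmic in the number $p$ of components is sufficient and necessary [2], [3]. For correlated samples, the standard approach first removes the correlation by a known transform, such as the Fourier transform of a stationary time series [4], [5].

Tran, Abramenko and Jung [1] made this reduction the basis of a general theory. They assume that an available transform maps the data to independent blocks of $L$ i.i.d. vectors. They show that the graph can then be recovered exactly from $N\gtrsim\rho^{-2}\log p$ samples, provided that $L\gtrsim\rho^{-2}$. For non-stationary data, however, the right transform depends on the process. If it is unknown, it adds $N^2$ parameters to the problem, while each component supplies only $N$ numbers. We ask whether it has to be known at all.

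Two lines of work allow unknown dependence between samples. The first estimates graphs from a single data matrix under Kronecker product [6] or Kronecker sum [7] models. The second studies Procrustes matching [8]–[12], where the graph is a perfect matching and all pairs share one unknown orthogonal cross-covariance. In both, every edge has the same temporal structure up to a scalar. In the model of [1], the graph is arbitrary and each edge varies over the blocks in its own way.

**Contribution.** We show that, for a completely unknown transform, the minimax number of wrong edges is

$$\Theta(N/\rho^2)$$

in the range specified in Corollary 4. Fix the degree, the connection strength and the block length. Then:

- $O(\log p)$ samples determine all but $O(\log p)$ of the edges.
- Exact recovery is impossible at every sample size.
- With $N\gtrsim p$ samples, every method makes $\Omega(p)$ errors in the worst case.

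Thus high dimensionality substitutes for knowledge of the transform. The upper bound comes from fitting groups of nodes jointly, so that they share the cost of the transform. The lower bound comes from a second moment computation on the rotation group.

**Outline.** Section II defines the model. Section III presents the method and the results. The proofs are in Section IV, and three technical lemmas are in the Appendix.

**Notation.** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\triangle$ denotes symmetric difference. The positive constants $c,C$ depend at most on the eigenvalue bound $\beta$ below and may change from line to line. We write $(a)_j=a(a+1)\cdots(a+j-1)$.

## II. Problem Formulation

Let $N=BL$. The matrix $Y\in\mathbb R^{p\times N}$ has independent columns, arranged in $B$ blocks of length $L$. The columns of block $b$ have distribution $\mathcal N(0,\Sigma^{(b)})$, with precision matrix $K^{(b)}=(\Sigma^{(b)})^{-1}$. We observe

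$$X=YA,\qquad A\in\mathbb R^{N\times N}\text{ invertible and unknown}.\tag{1}$$

The decorrelating transform is $A^{-1}$. We place no bound on its condition number. The setting of [1] is the case of known $A$.

**Conditional Independence Graph.** Let $x_i\in\mathbb R^N$ be the $i$th row of $X$. The edge set $\mathcal E$ contains $\{i,j\}$ if $x_i$ and $x_j$ are dependent given the other rows. Since $A$ acts invertibly on each row, this is equivalent to $K^{(b)}_{ij}\ne0$ for some $b$. As in [1], we bound the connection strengths, the degrees and the eigenvalues, using known numbers $\rho\in(0,1]$, $s\ge1$ and $\beta>1$.

**Assumption 1.** For every ordered pair $(i,j)$ with $\{i,j\}\in\mathcal E$,

$$\frac1B\sum_{b=1}^B\big(K^{(b)}_{ij}/K^{(b)}_{ii}\big)^2\ge\rho^2 .$$

**Assumption 2.** Every node has degree at most $s$.

**Assumption 3.** $I\preceq\Sigma^{(b)}\preceq\beta I$ for every $b$.

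Our object of study is the minimax number of wrong edges,

$$\mathcal R=\inf_{\widehat{\mathcal E}}\ \sup\ \mathrm E\,|\widehat{\mathcal E}(X)\,\triangle\,\mathcal E| .$$

The supremum is over all invertible $A$ and all processes satisfying Assumptions 1–3. Restricting it to orthogonal $A$ defines $\mathcal R_{\rm orth}\le\mathcal R$.

**Pooled Covariance.** Suppose that only $N$ and $\widehat\Sigma=YY^T/N$ are available. Choose any $p\times N$ matrix $\widetilde X$ with $\widetilde X\widetilde X^T=N\widehat\Sigma$, and let $U$ be an independent Haar orthogonal matrix. Then $\widetilde XU$ has the distribution of $YU$. Conversely, $\widehat\Sigma$ is a function of $X$ whenever $A$ is orthogonal. Hence our upper bound on $\mathcal R$ and our lower bounds on $\mathcal R_{\rm orth}$ all apply to GMS from $\widehat\Sigma$ alone.

The expectation of $\widehat\Sigma$ may carry no information. Consider a perfect matching whose edges have correlation $\rho$ in half of the blocks and $-\rho$ in the rest. Then $\mathrm E\widehat\Sigma$ is diagonal. The graph is visible only in the sampling noise: for two edges $\{i,j\}$ and $\{k,l\}$, the entries $\widehat\Sigma_{ik}$ and $\widehat\Sigma_{jl}$ have correlation $\rho^2$.

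## III. Group Neighbourhood Regression

A single node cannot pay for the parameters of the transform. A single fit to all nodes has the opposite problem, since its error is dominated by the $psB$ edge coefficients. We therefore fit every group of an intermediate size $m$ and then reconcile the results.

Stack the rows of $X$ into $x\in\mathbb R^{pN}$. For a $pN\times pN$ matrix $\mathbf K$, let $\mathbf K_{ij}$ be its $N\times N$ blocks, and let $\mathbf K_I$ consist of the block rows indexed by a set $I$ of nodes.

A *library* is a list of $M$ polynomial maps $\omega\mapsto(\Psi_1(\omega),\dots,\Psi_B(\omega))$ of degree at most two, where $\omega\in\mathbb R^d$ and each $\Psi_b(\omega)$ is an $N\times N$ matrix. Let $\mathcal K$ be the class of symmetric matrices $\mathbf K$ with eigenvalues in $[1/\beta,\beta]$ such that:

- each block row has at most $s$ non-zero off-diagonal blocks, and each of these has $\|\mathbf K_{ij}\|_F^2\ge N\rho^2$;
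- for one map of the library and one $\omega$, all blocks lie in the span of $\Psi_1(\omega),\dots,\Psi_B(\omega)$.

The non-zero off-diagonal blocks define an edge set $\mathcal E(\mathbf K)$.

Given $\eta\in(0,1/2]$, set

$$m=\Big\lceil C\,\frac{d+\log(M/\eta)}{N\rho^2}\Big\rceil,\qquad \varepsilon=\frac{\rho\sqrt{mN}}{16\beta}.\tag{2}$$

A *group* is a set $I$ of $\min\{m,p\}$ nodes. For each group, fix a maximal $\varepsilon$-separated subset $\mathcal V_I$ of $\{\mathbf K_I:\mathbf K\in\mathcal K\}$ in Frobenius norm, and compute

$$\widehat V_I\in\arg\min_{V\in\mathcal V_I}\mathcal L(V),\qquad \mathcal L(V)=\tfrac12\|Vx\|_2^2-\sum_{i\in I}\operatorname{tr}V_{ii}.\tag{3}$$

This is the score matching loss [13], minimized over a net in the manner of Le Cam and Birgé [14]. The non-zero off-diagonal blocks of $\widehat V_I$ give neighbourhood estimates $\widehat{\mathcal N}_I(i)$ for $i\in I$. We output any graph $\widehat{\mathcal E}$ whose neighbourhoods $\widehat{\mathcal N}(i)$ satisfy

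$$\sum_{i\in I}|\widehat{\mathcal N}(i)\triangle\widehat{\mathcal N}_I(i)|<m/4\quad\text{for every group }I,\tag{4}$$

or the empty graph if there is none.

**Proposition 1.** *Suppose that, for a sufficiently large $C$,*

$$N\rho^2\ge C(\log p+sB).\tag{5}$$

*Let $x\sim\mathcal N(0,\mathbf K_*^{-1})$, where $\mathbf K_*$ has eigenvalues in $[1/\beta,\beta]$. Let $\mathbf K\in\mathcal K$ satisfy $\|(\mathbf K_*-\mathbf K)_{\{i\}}\|_F\le\rho\sqrt N/(16\beta)$ for all $i$. Then, with probability at least $1-\eta$,*

$$|\widehat{\mathcal E}\triangle\mathcal E(\mathbf K)|\le C\,\frac{d+\log(M/\eta)}{N\rho^2}.$$

The bound does not involve $p$. Since $\mathbf K_*$ need not belong to $\mathcal K$, approximate decorrelation is allowed. Taking $\omega=A^{-1}$, after a whitening step, gives our first main result.

**Theorem 2.** *If (5) holds with a sufficiently large $C$, there is a GMS method such that, for every invertible $A$ and every process satisfying Assumptions 1–3,*

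$$\mathrm P\big\{|\widehat{\mathcal E}\triangle\mathcal E|>CN/\rho^2\big\}\le3e^{-N}.$$

*Moreover, $\mathcal R\le C\min\{N/\rho^2,\,ps\}$.*

This bound increases with $N$. The increase cannot be avoided, even for orthogonal transforms and graphs of degree one.

**Theorem 3.** *There are $\rho_0>0$ and $p_0$, depending only on $\beta$, such that for $\rho\le\rho_0$, $p\ge p_0$, $B\ge2$ and every $L$,*

$$\mathcal R_{\rm orth}\ge c\min\Big\{p,\ \frac N{\rho^2},\ \frac{B(B+\log p)}{\rho^4}\Big\}.$$

*If, in addition, $N\rho^2\le(\log p)/8$, then $\mathcal R_{\rm orth}\ge cp$.*

**Corollary 4.** *Let $\rho\le\rho_0$, $p\ge p_0$ and $B\ge2$.*

*(a) If (5) holds, $N\le p\rho^2$ and $L\rho^2=O(B+\log p)$, then $\mathcal R$ and $\mathcal R_{\rm orth}$ are both $\Theta(N/\rho^2)$.*

*(b) Fix $s$, $\rho$ and $L\ge2Cs/\rho^2$, with $C$ as in Theorem 2. As $p\to\infty$, uniformly in $N$, both risks are*

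$$\Theta(p)\ \text{ for }N\le\frac{\log p}{8\rho^2},\qquad \Theta(\min\{N,p\})\ \text{ for }N\ge\frac{2C\log p}{\rho^2}.$$

*Proof.* If $L\rho^2=O(B+\log p)$, the third term in Theorem 3 is at least a constant multiple of the second. Now compare with Theorem 2. ∎

For bounded $s$, the condition on $L$ in (a) holds for every $B$ when $N$ is of the smallest order allowed by (5). Part (b) identifies the window $\log p\lesssim N\ll p$. One cannot return to this window by discarding samples, because each column of $X$ may depend on all columns of $Y$.

For very long blocks, the third term in Theorem 3 is the smallest. The next result shows that the error can still grow almost linearly in $N$, even with a bounded number of blocks.

**Theorem 5.** *For every $k\ge3$ there are $\rho_k,c_k>0$, depending only on $k$ and $\beta$, with the following property. If $\rho\le\rho_k$, $s\ge k+1$ and $B$ is a multiple of $2k$, then*

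$$\mathcal R_{\rm orth}\ge\tfrac14\big\lfloor c_k\min\{p,N^{1-2/k}\}\big\rfloor .$$

Condition (5) amounts to $N\gtrsim\rho^{-2}\log p$ and $L\gtrsim s\rho^{-2}$. For fixed $\beta$, the first requirement is that of [1], and the second is stronger by the factor $s$. Like the estimator of [1], ours is an exhaustive search, and we make no claim of computational efficiency. We do not determine the exact order of $\mathcal R$ when $L\rho^2\gg B+\log p$.

The closest results we know are those on Procrustes matching. Sufficient conditions for recovery in high dimension are given in [10], and a converse in [11]. The balance between the $N^2$ parameters of a rotation and the information in the matched pairs appears in that literature. Checking batches of pairs, so that they share the cost of an unknown geometry, is used in [12].

Our lower bounds also draw on existing ideas: second order concentration [16], integration by parts for Haar matrices [17], and moment matching as used for covariance functionals in [18].

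## IV. Proof of the Main Results

We use two standard Gaussian facts. First, for $z\sim\mathcal N(0,I)$ and symmetric $Q$ (see [1, Appendix]),

$$\mathrm P\{|z^TQz-\operatorname{tr}Q|\ge t\}\le2\exp\Big(-\frac{t^2/8}{\|Q\|_F^2+t\|Q\|_2}\Big).\tag{6}$$

Second, let $\Lambda_\Delta$ be the density of $\mathcal N(0,I+\Delta)$ with respect to $\mathcal N(0,I)$. For symmetric $\Delta,\Delta'$ of spectral norm less than one, Gaussian integration gives

$$\mathrm E\,\Lambda_\Delta(z)\Lambda_{\Delta'}(z)=\det(I-\Delta\Delta')^{-1/2}.\tag{7}$$

### A. Proof of Proposition 1

Fix a group $I$ and put $V_*=(\mathbf K_*)_I$. By assumption, $\|V_*-\mathbf K_I\|_F\le\varepsilon$. By maximality of the net, some $V_0\in\mathcal V_I$ has $\|V_0-\mathbf K_I\|_F\le\varepsilon$. Let $r_0=8\beta\varepsilon$, so that $r_0^2=mN\rho^2/4$.

**One competitor.** Let $V\in\mathcal V_I$ have $r=\|V-\mathbf K_I\|_F\ge r_0$. Up to an additive constant, $\mathrm E\mathcal L(V)=\frac12\|(V-V_*)\mathbf K_*^{-1/2}\|_F^2$. Hence

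$$\mathrm E\{\mathcal L(V)-\mathcal L(V_0)\}\ge\frac{(r-\varepsilon)^2}{2\beta}-2\beta\varepsilon^2\ge\frac{r^2}{4\beta}.$$

The random part of this difference is $z^TQz$, with

$$Q=\tfrac12\mathbf K_*^{-1/2}(V^TV-V_0^TV_0)\mathbf K_*^{-1/2}.$$

Both $V$ and $V_0$ are submatrices of members of $\mathcal K$, so their spectral norms are at most $\beta$. Thus $\|Q\|_F\le2\beta^2r$ and $\|Q\|_2\le\beta^3$. By (6), for some $c_1=c_1(\beta)>0$,

$$\mathrm P\{\mathcal L(V)\le\mathcal L(V_0)\}\le2e^{-c_1r^2}.\tag{8}$$

**Counting competitors.** Let $r\ge r_0$, and consider the points of $\mathcal V_I$ within distance $2r$ of $\mathbf K_I$. Each off-diagonal block that vanishes in exactly one of $V$ and $\mathbf K_I$ contributes at least $N\rho^2$ to the squared distance. There are therefore at most $p^{8r^2/(N\rho^2)}$ possible supports.

For a fixed support and a fixed map of the library, the points lie in the image of a polynomial map of degree at most three in $q=d+m(s+1)B$ variables. By Lemma 6, the logarithm of the total number of points is at most

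$$\log M+\frac{8r^2\log p}{N\rho^2}+2q\log\frac{Cr}{\varepsilon}\le\log M+\frac{c_1r^2}2 .$$

Here we used $\log(Cr/\varepsilon)\le Cr^2/\varepsilon^2$. We also used that (2) and (5), with large enough constants, make both $q/\varepsilon^2$ and $(\log p)/(N\rho^2)$ as small as required.

Sum (8) over the shells $2^jr_0\le\|V-\mathbf K_I\|_F<2^{j+1}r_0$ and over the at most $p^m$ groups. Except with probability $4Mp^me^{-c_1mN\rho^2/8}\le\eta$, every group satisfies $\|\widehat V_I-\mathbf K_I\|_F^2<mN\rho^2/4$.

**Reconciliation.** On this event, each $\widehat V_I$ has fewer than $m/4$ support errors. So the graph $\mathcal E(\mathbf K)$, with neighbourhoods $\mathcal N(i)$, satisfies (4). The output then satisfies (4) too, and

$$\sum_{i\in I}|\widehat{\mathcal N}(i)\triangle\mathcal N(i)|<m/2\quad\text{for every group }I.$$

It follows that fewer than $m/2$ nodes have a wrong neighbourhood, so a single group contains all of them. Applying the inequality to that group gives $4|\widehat{\mathcal E}\triangle\mathcal E(\mathbf K)|\le m-1$. The claim follows from (2). ∎

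### B. Proof of Theorem 2

**Well-conditioned transforms.** Suppose first that the singular values of $A$ lie in $[1/\gamma,\gamma]$, where $\gamma^2=4\beta$. Let $T=A^{-1}$, and let $\Pi_b$ be the coordinate projection onto block $b$. The precision matrix of $x$ has blocks

$$\mathbf K_{ij}=\sum_{b=1}^BK^{(b)}_{ij}\,T\Pi_bT^T .$$

Its eigenvalues lie in $[1/\beta',\beta']$, where $\beta'=\beta\gamma^2$. Since $K^{(b)}_{ii}\ge1/\beta$, every edge has $\|\mathbf K_{ij}\|_F^2\ge N(\rho/\beta')^2$. Apply Proposition 1 with parameters $\beta'$ and $\rho/\beta'$, and with

$$\Psi_b(T)=T\Pi_bT^T,\qquad M=1,\qquad d=N^2,\qquad \eta=e^{-N}(1+64\beta)^{-N^2}.$$

The resulting method makes at most $CN/\rho^2$ errors, except with probability $\eta$.

**General transforms.** The matrix $\mathrm E\,Y^TY/p$ is diagonal with entries in $[1,\beta]$. For a unit vector $v$, the vector $Yv$ is Gaussian with covariance at most $\beta I$. By (6), $\|Yv\|_2^2$ is within $p/4$ of its mean except with probability $2e^{-cp}$. A $1/4$-net of the sphere, of size at most $9^N$, now gives a constant $C_2$ such that for $p\ge C_2N$,

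$$\tfrac12I\preceq Y^TY/p\preceq2\beta I\tag{9}$$

holds except with probability $2e^{-N}$.

If $p<C_2N$, we output the empty graph. The rows of $K^{(b)}$ have norm at most one, so Assumption 1 bounds every degree by $\beta^2/\rho^2$. Hence $|\mathcal E|\le CN/\rho^2$.

Now let $p\ge C_2N$. Call positive definite matrices $H,H'$ *close* if $H/2\preceq H'\preceq2H$. Fix in advance a maximal set $\mathcal H$ of $N\times N$ positive definite matrices, no two of which are close. Choose $H\in\mathcal H$ close to $X^TX/p$, and apply the preceding method to $XH^{-1/2}$.

On the event (9), the chosen $H$ belongs to the deterministic set

$$\mathcal H_A=\{H\in\mathcal H:\ \tfrac14A^TA\preceq H\preceq4\beta A^TA\}.$$

For each $H\in\mathcal H_A$, the singular values of $AH^{-1/2}$ lie in $[1/\gamma,\gamma]$. The matrices $T^THT$ lie between $I/4$ and $4\beta I$. No two of them are close, so they are $1/8$-separated in spectral norm. A volume comparison gives $|\mathcal H_A|\le(1+64\beta)^{N^2}$.

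A union bound over $\mathcal H_A$ proves the probability estimate. The bound on $\mathcal R$ follows because (5) implies $p^2e^{-N}\le1$, and because the empty graph makes at most $ps$ errors. ∎

### C. Proof of Theorem 3

We may assume $B=2h$. For odd $B$, make the last block white, leave it unmixed, and replace $\rho^2$ by $\rho^2B/(B-1)$ in the other blocks.

**The ensemble.** Let $1\le m\le p/4$. Let $\pi$ be a uniformly random injection of $\{1,\dots,m\}$ into $\{m+1,\dots,p\}$. The edge set $\mathcal E_\pi$ consists of the pairs $\{e,\pi(e)\}$.

For $\sigma\in\{\pm1\}^{m\times h}$ put $\Gamma=\sigma\sigma^T/h$. Call $\sigma$ *good* if $\|\Gamma\|_2\le C_0(1+m/h)$. For an absolute constant $C_0$, at least half of all sign matrices are good [19, Thm. 4.4.5]. Draw $\sigma$ uniformly among the good ones.

Let $\Theta_e$ be the diagonal $N\times N$ matrix equal to $\sigma_{eb}$ on block $2b-1$ and to $-\sigma_{eb}$ on block $2b$. Then

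$$\Theta_e^2=I,\qquad\operatorname{tr}\Theta_e=0,\qquad\operatorname{tr}(\Theta_e\Theta_{e'})=N\Gamma_{ee'} .$$

Give each row of $Y$ covariance $I$, and give rows $e$ and $\pi(e)$ cross-covariance $\rho\Theta_e$. All other cross-covariances are zero. After multiplying all covariances by $1/(1-\rho)$, Assumptions 1–3 hold for small $\rho_0$. We omit this known factor. Finally, draw $A$ from the Haar measure on $SO(N)$.

Let $P_\pi$ be the law of $X$ given $\pi$, averaged over $\sigma$ and $A$. Let $P_0$ be the standard Gaussian law.

**Reduction to a divergence bound.** We claim that

$$\mathrm{KL}(P_\pi\|P_0)\le\frac m8\log p\tag{10}$$

implies $\mathcal R_{\rm orth}\ge m/8$ for $p\ge256$.

Two injections whose graphs are within distance $m/4$ of the same graph agree in at least $3m/4$ positions. So any fixed graph is within $m/4$ of $\mathcal E_\pi$ with probability at most $2^m(2/p)^{3m/4}\le p^{-m/2}$. By (10), the mutual information between $\pi$ and $X$ is at most $(m/8)\log p$. Fano's inequality yields

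$$\mathrm P\{|\widehat{\mathcal E}\triangle\mathcal E_\pi|\le m/4\}\le\frac{(m/8)\log p+\log2}{(m/2)\log p}\le\frac12,$$

which proves the claim.

By convexity, $\mathrm{KL}(P_\pi\|P_0)\le-\frac{mN}2\log(1-\rho^2)\le mN\rho^2$. If $N\rho^2\le(\log p)/8$, we may thus take $m=\lfloor p/4\rfloor$, and both assertions follow.

Otherwise $N\ge3$. It remains to prove (10) when, for a small constant $c_2$,

$$m\le c_2\min\{N/\rho^2,\ B(B+\log p)/\rho^4\}.\tag{11}$$

The right side is at least one if $\rho_0$ is small enough.

**The second moment.** Let $\sigma'$ be an independent copy of $\sigma$, with associated matrices $\Gamma'$ and $\Theta'_e$. Let $W$ be Haar on $SO(N)$. Put $\Phi_e=W\Theta'_eW^T$ and $O_e=\Theta_e\Phi_e$, which are orthogonal matrices. By Jensen's inequality and (7),

$$\mathrm{KL}(P_\pi\|P_0)\le\log\mathrm E_{\sigma,\sigma'}\mathrm E_W\,e^{f(W)},\tag{12}$$

where

$$f(W)=-\sum_{e=1}^m\log\det(I-\rho^2O_e)=\sum_{k\ge1}\frac{\rho^{2k}}k\sum_{e=1}^m\operatorname{tr}O_e^k .$$

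**Averaging over $W$.** Take $\rho\le1/20$. Lemma 7 gives $\mathrm E_Wf\le Cm$.

For skew-symmetric $S$, the derivative of $\operatorname{tr}O_e^k$ along $W\mapsto e^{tS}W$ is $k\operatorname{tr}\big(S^T(O_e^k-O_e^{-k})\big)$. Therefore

$$|\nabla f|=\Big\|\sum_{k\ge1}\rho^{2k}\sum_e(O_e^k-O_e^{-k})\Big\|_F.\tag{13}$$

The map $W\mapsto O_e^k$ is $2k$-Lipschitz in Frobenius norm. So $|\nabla f|$ is Lipschitz with constant $4m\sum_kk\rho^{2k}\le8m\rho^2$. By (11), this is at most $N/24$, as Lemma 8 requires.

To bound $\mathrm E_W|\nabla f|^2$, consider

$$O_e^kO_{e'}^{-k}=\Theta_e\Phi_e\cdots\Theta_e\Phi_e\,\Phi_{e'}\Theta_{e'}\cdots\Phi_{e'}\Theta_{e'} .$$

Write the middle product $\Phi_e\Phi_{e'}$ as $\Gamma'_{ee'}I$ plus a traceless matrix of norm at most two. In the scalar term, the new middle product is $\Theta_e\Theta_{e'}$, which we split in the same way.

After $2k$ steps, we obtain $(\Gamma_{ee'}\Gamma'_{ee'})^kI$ plus $2k$ alternating words in the sense of Lemma 7. These have length less than $4k$ and coefficients of modulus at most two. Consequently,

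$$\mathrm E_W\Big\|\sum_eO_e^k\Big\|_F^2\le NZ_k^2+4k\,10^{4k}m^2,\qquad Z_k^2:=\sum_{e,e'}(\Gamma_{ee'}\Gamma'_{ee'})^k .$$

We have $Z_k\le Z_2$ for $k\ge2$. By (13) and Minkowski's inequality,

$$\mathrm E_W|\nabla f|^2\le C\rho^4\big(N(Z_1^2+Z_2^2)+m^2\big).$$

Lemma 8 and $m\rho^2\le N$ now give

$$\log\mathrm E_We^f\le Cm+\lambda(Z_1^2+Z_2^2),\qquad\lambda=C\rho^4.\tag{14}$$

**Averaging over the signs.** Suppose first that $B\le\log p$. We have $Z_1^2=\operatorname{tr}(\Gamma\Gamma')\le m\|\Gamma\|_2$ and $Z_2^2\le\|\Gamma\|_F^2\le m\|\Gamma\|_2$. By goodness and (11), the bound (14) is at most $Cm+Cc_2m\log p$. This proves (10) for small $c_2$ and large $p_0$.

Suppose next that $B>\log p$. Fix a good $\sigma$. Let $\sigma'$ be uniform on all sign matrices, which costs at most a factor of two in the expectation (12). By (11),

$$\lambda\|\Gamma\|_2/h\le C(\rho_0^4+c_2),\tag{15}$$

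and we can make this as small as we wish.

Let $\sigma_e,\sigma_e'$ denote rows, and put $w_e=\sigma_e\otimes\sigma'_e/h$. Then $Z_1=\|\sum_ew_e\|_2$ and $Z_2=\|\sum_ew_ew_e^T\|_F$. These expressions are convex functions of $\sigma'\in[-1,1]^{m\times h}$, the second being the squared Schatten 4-norm of a linear function of $\sigma'$.

Both are Lipschitz with constant $2\sqrt{\|\Gamma\|_2/h}$. Indeed, for $k=1,2$ and arbitrary vectors $u_e$,

$$\Big\|\sum_e(\sigma_e/\sqrt h)^{\otimes k}\otimes u_e\Big\|_2^2\le\|\Gamma\|_2\sum_e\|u_e\|_2^2,$$

since the entrywise square of a correlation matrix $\Gamma$ has norm at most $\|\Gamma\|_2$. Moreover, $a\mapsto a^{\otimes k}$ is $k$-Lipschitz on the unit ball.

A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(8\ell^2)}$ [20, Thm. 6.10]. Combining this with (15) and $Z_k^2\le2(\mathrm EZ_k)^2+2(Z_k-\mathrm EZ_k)_+^2$ gives

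$$\mathrm E_{\sigma'}e^{2\lambda Z_k^2}\le2e^{4\lambda\mathrm EZ_k^2},\qquad k=1,2.$$

Finally, $\mathrm EZ_1^2=m$ and $\mathrm EZ_2^2\le m+m\|\Gamma\|_2/h$. By the Cauchy–Schwarz inequality, (12), (14) and (15) yield $\mathrm{KL}(P_\pi\|P_0)\le Cm$. This proves (10) for large $p_0$. ∎

### D. Proof of Theorem 5

**Two graphs with matching moments.** On the nodes $u,v,1,\dots,k$, define a symmetric matrix $\Sigma(t)$, for $|t|\le1$, by

$$\Sigma_{uu}=\Sigma_{vv}=1,\quad\Sigma_{jj}=1+a(t+j),\quad\Sigma_{uj}=a,\quad\Sigma_{vj}=aw_j,\quad\Sigma_{uv}=a^2w_0 .$$

All other entries are zero. Choose $a>0$ so small that, whenever all $|w_j|\le1$,

$$\|\Sigma(t)-I\|_2\le\delta:=\min\Big\{\frac1{2k},\frac{\beta-1}{\beta+1}\Big\}.$$

The conditional covariance of $u$ and $v$ given the other nodes is

$$a^2\Big(w_0-\sum_{j=1}^k\frac{w_j}{1+a(t+j)}\Big).$$

Let $\phi$ be the Chebyshev polynomial of degree $k$. By partial fractions, we can choose $w_0,\dots,w_k\in[-1,1]$ so that this is a non-zero multiple of $\phi(t)/\prod_j(1+a(t+j))$.

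Let $t_1,\dots,t_k$ be the roots of $\phi$, and let $t'_1,\dots,t'_k$ be those of $\phi-1/2$. All lie in $[-1,1]$. By Newton's identities, their power sums agree up to order $k-1$. The edge $\{u,v\}$ is absent for every $\Sigma(t_b)$ and present for every $\Sigma(t'_b)$.

Take $m\ge1$ with $p'=m(k+2)\le p$. In the first process, half of the blocks are white. For each $b$, a further $B/(2k)$ blocks have covariance $I_m\otimes\Sigma(t_b)$ on the first $p'$ nodes. The remaining nodes are independent and white. The second process uses $t'_b$ in place of $t_b$.

After scaling by $1/(1-\delta)$, both processes satisfy Assumptions 1–3 for $\rho\le\rho_k$. Here $\rho_k^2$ is their smallest non-zero connection strength, which depends only on $k$ and $\beta$. Their graphs differ in at least $m$ edges.

Draw $A$ from the Haar measure on $O(N)$. If the two laws of $X$ have total variation distance at most $1/2$, the two-point bound gives $\mathcal R_{\rm orth}\ge m/4$. We show that this holds for $m\le c_kN^{1-2/k}$.

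**Replacing $k$ samples at a time.** Given the Gram matrix of its first $p'$ rows, $X$ has the same conditional law under both processes. For the first process, this Gram matrix is the sum of a standard Wishart matrix $G_0$ with $n=N/2$ degrees of freedom and $N/(2k)$ independent copies of

$$G=\sum_{b=1}^ky_by_b^T,\qquad y_b\sim\mathcal N(0,I_m\otimes\Sigma(t_b))\ \text{independent}.$$

Define $G'$ in the same way from the $t_b'$. Replacing the copies one at a time bounds the total variation distance by $N\cdot\mathrm{TV}(G_0+G,\,G_0+G')$.

The cumulants of order $j$ of $y_by_b^T$ are polynomials of degree at most $j$ in $t_b$. Hence $G_0+G$ and $G_0+G'$ have the same moments of order less than $k$.

**One replacement.** Append $n$ standard Gaussian columns to $(y_1,\dots,y_k)$, and multiply on the right by a Haar matrix in $O(n+k)$. The result has Gram matrix distributed as $G_0+G$. Let $\Lambda$ be its density with respect to the standard Gaussian law, and let $\Lambda_j$ be the Hermite component of $\Lambda$ of degree $2j$. The components of odd degree vanish. Define $\Lambda'$ and $\Lambda'_j$ likewise.

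Each $\Lambda_j-\Lambda'_j$ is an $O(n+k)$-invariant polynomial, and hence a polynomial of degree at most $j$ in the Gram matrix. Its squared $L^2$ norm is the difference of its expectations under the two laws. Thus $\Lambda_j=\Lambda_j'$ for $j<k$.

Let $\Delta$ be the $kp'\times kp'$ block diagonal matrix with blocks $I_m\otimes(\Sigma(t_b)-I)$. Let $W_0$ be the upper left $k\times k$ corner of a Haar matrix in $O(n+k)$. The Ornstein–Uhlenbeck operator that multiplies $\Lambda_j$ by $z^j$ replaces $\Delta$ by $z\Delta$. So (7) gives, for $0\le z\le1$,

$$\sum_jz^j\|\Lambda_j\|_{L^2}^2=\mathrm E\det\big(I-z\,\Delta(W_0\otimes I)\Delta(W_0^T\otimes I)\big)^{-1/2}.$$

The matrix multiplying $z$ has $kp'$ eigenvalues, each of modulus at most $\|W_0\|_F^2/(4k^2)$. By Minkowski's inequality and the moments of a coordinate on the sphere,

$$\mathrm E\|W_0\|_F^{2j}\le k^{2j}\frac{(1/2)_j}{((n+k)/2)_j}\le k^{2j}\frac{j!}{(n/2)_j}.$$

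Comparing coefficients with those of $(1-z)^{-kp'/2}$ yields

$$\|\Lambda_j\|_{L^2}^2\le4^{-j}\frac{(kp'/2)_j}{(n/2)_j}\le4^{-j}\tau^k\qquad(j\ge k),$$

provided that $\tau:=k(p'+2)/n\le1$. The same bound holds for $\Lambda'_j$. Therefore

$$\mathrm{TV}(G_0+G,\,G_0+G')\le\tfrac12\|\Lambda-\Lambda'\|_{L^2}\le\tau^{k/2}.$$

For $1\le m\le c_kN^{1-2/k}$ with $c_k$ small enough, we have $\tau\le1$ and $N\tau^{k/2}\le1/2$. ∎

## Appendix

**Lemma 6.** *Let $F$ be a polynomial map of degree at most three from $\mathbb R^q$ to a Euclidean space, and let $0<\varepsilon\le r$. An $\varepsilon$-separated subset of $F(\mathbb R^q)$ contained in a ball of radius $r$ has at most $(Cr/\varepsilon)^{2q}$ points, where $C$ is absolute.*

*Proof.* Translate so that the ball is centred at zero. Let the points be $v_1,\dots,v_J$, and put $u_a=(v_a,r)$. Any two of these vectors span a parallelogram of area at least $\varepsilon r$, and their norms are at most $\sqrt2r$. Their angle is therefore at least $\varepsilon/(2r)$.

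A uniformly random hyperplane through the origin thus separates a given pair with probability at least $\alpha=\varepsilon/(2\pi r)$. By a union bound, some $n=q+\lceil2\alpha^{-1}\log J\rceil$ hyperplanes give the $u_a$ distinct strict sign patterns.

Warren's theorem [15] states that $n\ge q$ real polynomials of degree at most three in $q$ variables have at most $(12en/q)^q$ strict sign patterns. With $t=(\log J)/q$, this gives

$$e^t\le24e(1+t)/\alpha\le(48e/\alpha)\,e^{t/2}.$$

Hence $J\le(48e/\alpha)^{2q}$. ∎

For the remaining lemmas, let $N\ge3$, and let $W$ have the Haar law $\mu$ on $SO(N)$, equipped with the metric induced by the Frobenius norm. With $\kappa=12/N\ge4/(N-2)$, every probability measure $\nu$ with a smooth positive density satisfies

$$\mathrm{KL}(\nu\|\mu)\le\frac\kappa2\,\mathrm E_\nu\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2,\qquad\mathsf W_2(\nu,\mu)^2\le2\kappa\,\mathrm{KL}(\nu\|\mu).\tag{16}$$

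Here $\mathsf W_2$ is the quadratic Wasserstein distance. The first bound is the logarithmic Sobolev inequality [21, Thm. 5.16]. It implies the second [22], as well as the Poincaré inequality $\operatorname{Var}u\le\kappa\,\mathrm E|\nabla u|^2$.

An *alternating word* of length $n\ge1$ is a product of $n$ letters that are alternately of the forms $D$ and $WDW^T$. Each letter has its own deterministic matrix $D$, with $\operatorname{tr}D=0$ and $\|D\|_2\le1$.

**Lemma 7.** *Every alternating word $w$ of length $n$ satisfies $|\mathrm E\operatorname{tr}w|\le10^n$.*

*Proof.* We use induction on $n$. For $n=1$ the trace is zero.

For odd $n\ge3$, move the last letter to the front and merge it with the first. Their product is a scalar of modulus at most one plus twice a letter. Hence $|\mathrm E\operatorname{tr}w|\le10^{n-2}+2\cdot10^{n-1}\le10^n$.

For even $n$, we may assume by cyclicity that $w$ starts with a letter $WDW^T$. Write $w=u_jv_j$, where $u_j$ consists of the first $j$ letters. Along $W\mapsto e^{tS}W$, the derivative of $w$ is $\sum_{j=0}^{n-1}(-1)^ju_jSv_j$. The matrices $S_{ab}=e_ae_b^T-e_be_a^T$ satisfy

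$$\sum_{a<b}\operatorname{tr}(S_{ab}uS_{ab}v)=\operatorname{tr}(u^Tv)-\operatorname{tr}u\operatorname{tr}v .$$

By invariance of $\mu$, the derivative of $\operatorname{tr}(S_{ab}w)$ in direction $S_{ab}$ has mean zero. Summing over $a<b$ and isolating the term $j=0$ gives

$$(N-1)\,\mathrm E\operatorname{tr}w=\sum_{j=1}^{n-1}(-1)^j\,\mathrm E\big\{\operatorname{tr}(u_j^Tv_j)-\operatorname{tr}u_j\operatorname{tr}v_j\big\}.$$

Every trace here has modulus at most $N$. The shorter of $u_j,v_j$ has length at most $n/2$, and its trace has gradient of norm at most $n\sqrt N$. By induction and the Poincaré inequality, the expected modulus of that trace is at most $10^{n/2}+4n$. Therefore

$$|\mathrm E\operatorname{tr}w|\le2n(1+4n+10^{n/2})\le10^n .\qquad∎$$

**Lemma 8.** *Let $f$ be smooth on $SO(N)$. If $g=|\nabla f|$ is $(N/24)$-Lipschitz, then*

$$\log\mathrm Ee^f\le\mathrm Ef+\frac{24}N\,\mathrm Eg^2 .$$

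*Proof.* For $0<t\le1$, let $\mu_t$ have density proportional to $e^{tf}$, and put $G_t=(\mathrm E_{\mu_t}g^2)^{1/2}$. By (16),

$$\mathrm{KL}(\mu_t\|\mu)\le\kappa t^2G_t^2/2,\qquad \mathsf W_2(\mu_t,\mu)\le\kappa G_t .$$

An optimal coupling and the Lipschitz bound give $G_t\le(\mathrm Eg^2)^{1/2}+G_t/2$. Hence $G_t^2\le4\,\mathrm Eg^2$, and

$$\frac d{dt}\Big(\frac1t\log\mathrm Ee^{tf}\Big)=\frac{\mathrm{KL}(\mu_t\|\mu)}{t^2}\le2\kappa\,\mathrm Eg^2 .$$

The function being differentiated tends to $\mathrm Ef$ as $t\to0$. Integrating over $(0,1]$ proves the lemma. ∎
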